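# Intrinsic Dimension and Order Dimension of Formal Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanika, Schneider and Stumme assign to every finite binary data table, or formal context, an intrinsic dimension based on measure concentration. We determine how large it can be in terms of the order dimension of the concept lattice. Let $d\ge2$, $0<p\le\frac12$ and $L=\ln(1/p)$. Consider the contexts of order dimension at most $d$ and density at least $p$, where only rows that are at most half full count towards the density. The supremum of their intrinsic dimensions is
$$\exp\Bigl(2\pi\sqrt{2dL/3}+O\bigl(L\ln(2+d/L)\bigr)\Bigr).$$
For fixed $p$, this is the square of the number of partitions of $\lfloor dL\rfloor$, up to a factor polynomial in $d$. When $L/d\to\infty$, the supremum is $p^{-4+o(1)}$, the order attained by the nominal scale. The proof also gives the sharp leading constant in the exponent for the largest complete bipartite subgraph of a dense dominance relation in $\mathbb R^d$, and of a dense disjointness relation.

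## Introduction

Binary data tables carry two quite different notions of dimension. The classical one is the *order dimension* of the concept lattice, the least number of chains into whose product this lattice embeds [4]. The more recent one comes from the concentration of measure. Building on Pestov's axioms [11], Hanika, Schneider and Stumme [6] defined an *intrinsic dimension* for geometric data sets and applied it to formal contexts, with the formal concepts as features. It has since been computed for item set data [5] and for natural language [10].

Two families of contexts are evaluated in closed form in [6]. The nominal scale on $n$ elements has density $1/n$ and intrinsic dimension $n^4$. The intrinsic dimension of the contranominal scale stays bounded. As the respective order dimensions are $2$ and $n$, these examples suggest that the two notions are unrelated. The experiments in [6] likewise point to an independence of the intrinsic dimension from the usual descriptive parameters. Stumme, Dürrschnabel and Hanika [14, Section 6.2.3] record as unknown whether the two dimensions are related at all.

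We show that they are related as soon as the density is taken into account, and we find the optimal form of the relation. Nearly full rows have to be discounted (Remark 1.6), so we use the *light density*, which counts only the incidences of objects having at most half of all attributes. For $d\ge2$ and $p=e^{-L}\le\frac12$, let $\partial^{\max}(d,p)$ be the supremum of the intrinsic dimensions of finite contexts with order dimension at most $d$ and light density at least $p$. Our main result (Theorem 5.2) gives two estimates with absolute implied constants:
$$\ln\partial^{\max}(d,p)=2\pi\sqrt{2dL/3}+O\bigl(L\ln(2+d/L)\bigr),$$
$$\ln\partial^{\max}(d,p)=4L+O\bigl(d\ln(2+L/d)\bigr).$$
The first is an asymptotic formula when $L/d\to0$. Its constant is twice the one in the Hardy–Ramanujan formula for the partition function [7], and the extremal contexts are built from Young diagrams. The second is an asymptotic formula when $L/d\to\infty$. It says that the exponent $4$ found in [6] for the nominal scale cannot be improved at any fixed order dimension. We also find the constant in the first formula when the chains may have at most $k$ elements, for every fixed $k\ge2$.

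The underlying combinatorial problem is to find a large complete bipartite subgraph in a dense dominance relation. The closest earlier work concerns two-element chains, that is, set disjointness. There the square root goes back to Babai, Frankl and Simon [1]; see also [2, 9]. Proving a conjecture of Singer and Sudan [13], Hunter, Milojević, Sudakov and Tomon [8, Theorem 1.10] showed the following for $p<1-1/d$. If a proportion $p=e^{-L}$ of the pairs from two families of subsets of a $d$-set are disjoint, then some pair of cross-disjoint subfamilies covers a proportion $\exp(-O(\sqrt{dL}))$ of all pairs. For $k$-element chains, this gives the exponent $O(\sqrt{(k-1)dL})$, which deteriorates as $k$ grows. Theorem 3.5 holds uniformly in $k$ and has the optimal leading constant for each $k$. That constant is $2\ln2$ for disjointness and $\pi\sqrt{2/3}$ for unrestricted chains.

Section 1 collects the definitions. In Section 2 an entropy argument reduces the search for large concepts to a problem about a single chain, which is solved in Section 3. Section 4 constructs the extremal contexts. We combine both directions in Section 5, give two applications in Section 6, and close with Section 7.

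## 1. Formal Contexts, Intrinsic Dimension, and Order Dimension

We first recall the two dimensions and relate each of them to the incidence relation.

We write $[n]=\{1,\dots,n\}$, and $\nu_S$ for the normalized counting measure on a finite non-empty set $S$. Implied constants are absolute unless a subscript indicates otherwise.

A *formal context* $\mathbb K=(G,M,I)$ consists of a set $G$ of objects, a set $M$ of attributes, and a relation $I\subseteq G\times M$. Throughout, $G$ and $M$ are finite and non-empty. For $A\subseteq G$, let $A'$ be the set of attributes incident with every element of $A$. Define $B'$ for $B\subseteq M$ dually. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$. Ordered by inclusion of their first components, the concepts form the lattice $\mathfrak B(\mathbb K)$.

The geometric data set $\mathscr D(\mathbb K)$ of [6] is the set $M$ with the measure $\nu_M$ and the features $\nu_G(A)\mathbf 1_B$ for $(A,B)\in\mathfrak B(\mathbb K)$. Attributes that no feature separates are identified. By [6, Proposition 6.2], its intrinsic dimension has the following description, which we take as the definition.

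**Definition 1.1** (intrinsic dimension). With the convention $\max\emptyset=0$, let
$$\Delta(\mathbb K):=\int_0^{1/2}\max\{\nu_G(A)\mid (A,B)\in\mathfrak B(\mathbb K),\ \alpha<\nu_M(B)<1-\alpha\}\,\mathrm d\alpha .$$
The *intrinsic dimension* of $\mathbb K$ is $\partial_\Delta(\mathbb K):=\Delta(\mathbb K)^{-2}$.

**Definition 1.2** (area, light density). The *area* of a concept $(A,B)$ is $\nu_G(A)\nu_M(B)$. An object $g$ is *light* if $\nu_M(\{g\}')\le\frac12$. The *density* of $\mathbb K$ is $\nu_{G\times M}(I)$, and its *light density* is $\nu_{G\times M}(\{(g,m)\in I\mid g\text{ light}\})$.

**Lemma 1.3.** *Let $\mathbb K$ be a formal context.*

1. *If $(A,B)$ is a concept with $\nu_M(B)\le\frac12$, then $\Delta(\mathbb K)\ge\nu_G(A)\nu_M(B)$.*
2. *If $E\ge0$ and all concepts have area at most $e^{-E}$, then $\Delta(\mathbb K)\le(1+E)e^{-E}$.*

*Proof.* In (1), the integrand is at least $\nu_G(A)$ for $\alpha<\nu_M(B)$. In (2), it is at most $\min\{1,e^{-E}/\alpha\}$, whose integral over $[0,1]$ is $(1+E)e^{-E}$. ∎

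**Definition 1.4** (order dimension). For $k\in\{2,3,\dots,\infty\}$, let $\dim_k(\mathbb K)$ be the least $d\ge1$ such that $\mathfrak B(\mathbb K)$ order-embeds into a product of $d$ finite chains with at most $k$ elements each. The *order dimension* is $\dim_\infty(\mathbb K)$.

The next lemma is the familiar description by Ferrers relations [4].

**Lemma 1.5.** *We have $\dim_k(\mathbb K)\le d$ if and only if there are a finite chain $C$ with $|C|\le k$ and maps $x\colon G\to C^d$, $y\colon M\to C^d$ such that*
$$(g,m)\in I\iff x(g)\le y(m)\ \text{ coordinatewise}.$$

*Proof.* Given an embedding, let $x(g)$ and $y(m)$ be the images of $(\{g\}'',\{g\}')$ and $(\{m\}',\{m\}'')$.

Conversely, given $x$ and $y$, the map $(A,B)\mapsto\bigvee x(A)$ is monotone. Let $(A_0,B_0)$ and $(A_1,B_1)$ be concepts with $\bigvee x(A_0)\le\bigvee x(A_1)$. Then $x(g)\le y(m)$ for all $g\in A_0$ and $m\in B_1$, so $A_0\subseteq B_1'=A_1$. ∎

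**Remark 1.6.** Two examples delimit what can be proved.

Add $n\ge2$ objects having all attributes to the nominal scale $([n],[n],=)$. The result has order dimension $2$ and density above $\frac12$. Its intents other than $\emptyset$ and $M$ are singletons, so $\partial_\Delta\ge n^2$. Thus the light density cannot be replaced by the density.

For even $n$, add $n$ attributes belonging to no object to the contranominal scale $([n],[n],\ne)$. The result has light density $(n-1)/(2n)$ and order dimension $n$, while $\partial_\Delta\le64$ by Lemma 1.3(1). Thus a large order dimension does not force a large intrinsic dimension.

## 2. Entropy and Factorizations of Chains

To find a large concept, we start from a distribution on incidences and shrink its support, one coordinate at a time, until it lies in a concept. Each step uses a non-negative factorization of the order relation of a chain. Measuring such factorizations by entropy is the idea of Wyner's common information [16], which Braun and Pokutta [3] applied to disjointness.

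**Definition 2.1** (factorization, cost). A *weighted factorization* of $[n]$ consists of a probability space $(\Omega,Q)$, measurable functions $\varphi_i,\psi_i\colon\Omega\to[0,\infty)$ and weights $u_i,v_i>0$, for $i\in[n]$, such that
$$\varphi_i\psi_j=0\quad(i>j),\qquad\int\varphi_i\psi_j\,\mathrm dQ=1\quad(i\le j).$$
Let $\theta\in(0,1)$, and let $\mu_0,\mu_1$ be probability measures on $[n]$. The *cost* of the factorization is $\theta U+\ln T$, where
$$U:=\sum_{i}\bigl(\mu_0(i)\ln u_i+\mu_1(i)\ln v_i\bigr),\qquad T:=\sum_{i\le j}\frac{\mu_0(i)\mu_1(j)}{(u_iv_j)^\theta}\int(\varphi_i\psi_j)^{1+\theta}\,\mathrm dQ .$$
A real number $c$ is *$(\theta,k)$-admissible* if a weighted factorization of cost at most $c$ exists for every finite $n\le k$ and all $\mu_0,\mu_1$ such that $\mu_0+\mu_1$ is positive at every point of $[n]$.

We denote Shannon entropy by $\mathrm H$ and relative entropy by $\mathrm D$. For a probability measure $P$ on $G\times M$ with marginals $P^G$ and $P^M$, put
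$$\Phi(P):=\mathrm H(P^G)+\mathrm H(P^M)-(1+\theta)\mathrm H(P).$$
Fix maps $x,y$ as in Lemma 1.5. We say that $P$ *settles* the coordinate $\ell\in[d]$ if $x_\ell(g)\le y_\ell(m)$ for all $g\in\operatorname{spt}P^G$ and all $m\in\operatorname{spt}P^M$. This property persists when the support shrinks.

**Lemma 2.2.** *Let $c$ be $(\theta,k)$-admissible, let $P$ be a probability measure on $I$, and let $\ell\in[d]$. There is a probability measure $\tilde P$ that settles $\ell$ and satisfies $\operatorname{spt}\tilde P\subseteq\operatorname{spt}P$ and $\Phi(\tilde P)\le\Phi(P)+c$.*

*Proof.* Consider the random variables $X=x_\ell(g)$ and $Y=y_\ell(m)$ under $P$. Identify the chain of values taken by $X$ or $Y$ on $\operatorname{spt}P$ with $[n]$. Let $\mu_0,\mu_1$ be the laws of $X,Y$, and choose a weighted factorization of cost at most $c$.

Put $q(\omega):=\mathbb E_P[\varphi_X(\omega)\psi_Y(\omega)]$. Whenever $q(\omega)>0$, let
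$$P_\omega:=\frac{\varphi_X(\omega)\psi_Y(\omega)}{q(\omega)}\,P .$$
Each $P_\omega$ settles $\ell$, because $\varphi_i\psi_j=0$ for $i>j$. As $X\le Y$ almost surely, $q\,\mathrm dQ$ is a probability measure and $P=\int P_\omega\,q\,\mathrm dQ$. Hence
$$\mathrm H(P)-\int\mathrm H(P_\omega)\,q\,\mathrm dQ=\int\mathrm D(P_\omega\|P)\,q\,\mathrm dQ,$$
and the same identity holds for both marginals. Therefore
$$\int\Phi(P_\omega)\,q\,\mathrm dQ-\Phi(P)=\int S\,q\,\mathrm dQ,\tag{2.1}$$
where
$$S(\omega):=(1+\theta)\mathrm D(P_\omega\|P)-\mathrm D(P_\omega^G\|P^G)-\mathrm D(P_\omega^M\|P^M).$$

Fix $\omega$ with $q(\omega)>0$ and suppress it in the arguments. We have $\mathrm D(P_\omega\|P)=\mathbb E_{P_\omega}\ln(\varphi_X\psi_Y)-\ln q$. Gibbs' inequality gives $\mathrm D(R'\|R)\ge\mathbb E_{R'}\ln f-\ln\mathbb E_Rf$ for every $f\ge0$ that is positive on $\operatorname{spt}R'$. Apply it to the two marginals, with $f=\varphi_X^{1+\theta}u_X^{-\theta}$ and $f=\psi_Y^{1+\theta}v_Y^{-\theta}$ respectively. This yields
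$$S\le\theta\,\mathbb E_{P_\omega}\ln(u_Xv_Y)+\ln\frac Wq+\theta\ln\frac1q,$$
where
$$W:=\Bigl(\sum_i\mu_0(i)\varphi_i^{1+\theta}u_i^{-\theta}\Bigr)\Bigl(\sum_j\mu_1(j)\psi_j^{1+\theta}v_j^{-\theta}\Bigr).$$
Note that $\int W\,\mathrm dQ=T\in(0,\infty)$. Insert the bounds
$$\ln\frac Wq\le\ln T+\frac W{Tq}-1,\qquad\ln\frac1q\le\frac1q-1,$$
and integrate against $q\,\mathrm dQ$ over $\{q>0\}$. We obtain $\int Sq\,\mathrm dQ\le\theta U+\ln T\le c$. By (2.1), some $P_\omega$ has the required properties. ∎

**Proposition 2.3.** *Let $\dim_k(\mathbb K)\le d$, let $c$ be $(\theta,k)$-admissible, and let $J\subseteq I$ satisfy $\nu_{G\times M}(J)\ge e^{-L}$. Then there is a concept $(A,B)$ such that $A\times B$ meets $J$ and*
$$\ln\frac1{\nu_G(A)\nu_M(B)}\le L+\frac{L+dc}\theta .$$

*Proof.* The uniform distribution $P_0$ on $J$ satisfies
$$\Phi(P_0)\le\ln(|G||M|)-(1+\theta)\ln|J|\le(1+\theta)L-\theta\ln(|G||M|).$$
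Applying Lemma 2.2 to each coordinate in turn, we find a distribution $P$ on $J$ that settles all coordinates and has $\Phi(P)\le\Phi(P_0)+dc$. Then $\operatorname{spt}P^G\times\operatorname{spt}P^M$ is contained in $I$, and hence in $A\times B$ for some concept $(A,B)$. In particular, $A\times B$ meets $J$. By subadditivity of entropy,
$$\Phi(P)\ge-\theta\,\mathrm H(P)\ge-\theta\ln(|A||B|).$$
Combining the three estimates proves the claim. ∎

## 3. Staircases and Large Concepts

We now construct cheap factorizations. Their cost is governed by the region
$$V:=\{(a,b)\in[0,\infty)^2\mid e^{-a}+e^{-b}\ge1\}.$$
Up to scaling, $V$ is the limit shape of a uniformly random integer partition [15]. Its area is $\int_0^\infty-\ln(1-e^{-a})\,\mathrm da=\pi^2/6$.

**Definition 3.1** (staircase constants). For finite $k\ge2$, let $\kappa_k$ be the supremum of the areas of unions of $k-1$ rectangles $[0,a]\times[0,b]\subseteq V$. Let $\kappa_\infty:=\pi^2/6$.

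The sequence $(\kappa_k)$ increases to $\kappa_\infty$, starting from $\kappa_2=\max_{0<q<1}\ln q\,\ln(1-q)=(\ln2)^2$.

The following notation is used in the next three lemmas. Let $\mu_0,\mu_1$ be probability measures on $[n]$, where $n\le k$, with $\mu_0+\mu_1$ everywhere positive. Given $\varepsilon>0$, put
$$a_j:=\frac1\varepsilon\sum_{i>j}\mu_0(i),\qquad b_j:=\frac1\varepsilon\sum_{i\le j}\mu_1(i),\qquad t_j:=b_j-a_j\qquad(0\le j\le n).$$
Then $-1/\varepsilon=t_0<\dots<t_n=1/\varepsilon$. Let
$$s_{ij}:=t_j-t_{i-1},\qquad\delta:=\sum_{i>j}\mu_0(i)\mu_1(j).$$
Observe that $s_{ij}>0$ if and only if $i\le j$.

Cut each interval $(t_{j-1},t_j)$ into a left piece of length $\mu_0(j)/\varepsilon$ and a right piece of length $\mu_1(j)/\varepsilon$. Let $\xi_0$ and $\xi_1$ be independent and uniformly distributed on the unions of the left and of the right pieces, respectively. Both have densities bounded by $\varepsilon$.

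If $\xi_0$ lies in the $i$-th interval and $\xi_1$ in the $j$-th, then $\xi_0<\xi_1$ exactly when $i\le j$, and in this case $\xi_1-\xi_0\le s_{ij}$. Thus $\mathbb P(\xi_0>\xi_1)=\delta$, and every non-increasing $h\colon(0,\infty)\to[0,\infty)$ satisfies
$$\sum_{i\le j}\mu_0(i)\mu_1(j)h(s_{ij})\le\mathbb E\bigl[h(\xi_1-\xi_0);\ \xi_0<\xi_1\bigr].\tag{3.1}$$

We also need the arcsine density. For $0\le\theta<1$ and $s>0$, scaling gives
$$\int_0^s\bigl(\pi\sqrt{z(s-z)}\bigr)^{-1-\theta}\,\mathrm dz=\gamma(\theta)s^{-\theta},\tag{3.2}$$
where $\gamma(0)=1$ and
$$\gamma(\theta)\le\frac4\pi\int_0^{1/2}z^{-(1+\theta)/2}\,\mathrm dz\le\frac3{1-\theta}.$$
For $\theta\le\frac12$, Hölder's inequality gives $\gamma(\theta)\le\gamma(\frac12)^{2\theta}\le36^\theta$. Below, $z_+^{-1/2}$ means $z^{-1/2}$ if $z>0$, and $0$ otherwise.

**Lemma 3.2.** *For every $\theta\in(0,1)$, the number $\ln\bigl(6/(1-\theta)^2\bigr)$ is $(\theta,\infty)$-admissible.*

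*Proof.* Take $\varepsilon=2$, and let $Q$ be Lebesgue measure on $(-\frac12,\frac12)$. Set all weights equal to $1$, and let
$$\varphi_i(z):=\pi^{-1}(z-t_{i-1})_+^{-1/2},\qquad\psi_j(z):=(t_j-z)_+^{-1/2}.$$
This is a factorization because $\gamma(0)=1$. We have $U=0$, and (3.1) and (3.2) give
$$T=\gamma(\theta)\sum_{i\le j}\mu_0(i)\mu_1(j)s_{ij}^{-\theta}\le2\gamma(\theta)\int_0^1s^{-\theta}\,\mathrm ds\le\frac6{(1-\theta)^2}.\qquad∎$$

For small $\theta$ we need a cost of order $\theta^2$ with the right constant. The next lemma supplies this constant. It is a discrete form of the variational description of the limit shape; compare [12].

**Lemma 3.3.** *For the weights $u_i:=1+e^{t_{i-1}}$ and $v_j:=1+e^{-t_j}$,*
$$U\le\kappa_k\varepsilon+\delta/\varepsilon+2e^{-1/\varepsilon}.$$

*Proof.* On $\mathbb R^{n-1}$, consider the bilinear form
$$\mathcal A(f,g):=\sum_{j=1}^{n-1}(f_j-f_{j+1})g_j=\sum_{j=1}^{n-1}f_j(g_j-g_{j-1}),$$
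where $f_n$ and $g_0$ are read as $0$. It satisfies $\mathcal A(f,f)=\sum f_j^2-\sum f_jf_{j+1}\ge0$.

For $1\le j<n$, put $a_j^*:=\ln(1+e^{-t_j})$ and $b_j^*:=\ln(1+e^{t_j})$. Then $e^{-a_j^*}+e^{-b_j^*}=1$, the sequence $a^*$ decreases, and $b^*$ increases. So $\mathcal A(a^*,b^*)$ is the area of the union of the rectangles $[0,a_j^*]\times[0,b_j^*]\subseteq V$, which is at most $\kappa_k$. Directly from the definitions, $\mathcal A(a,b)=\delta/\varepsilon^2$.

Since $b_j^*-a_j^*=t_j=b_j-a_j$, the vectors $a^*-a$ and $b^*-b$ coincide. Thus $\mathcal A(a^*-a,b^*-b)\ge0$, that is,
$$\mathcal A(a,b^*)+\mathcal A(a^*,b)\le\mathcal A(a^*,b^*)+\mathcal A(a,b)\le\kappa_k+\delta/\varepsilon^2 .$$
Finally, $\ln u_{j+1}=b_j^*$ and $\ln v_j=a_j^*$ for $1\le j<n$, whence
$$U=\varepsilon\bigl(\mathcal A(a,b^*)+\mathcal A(a^*,b)\bigr)+\bigl(\mu_0(1)+\mu_1(n)\bigr)\ln(1+e^{-1/\varepsilon}).$$
The claim follows. ∎

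**Lemma 3.4.** *There are absolute constants $\theta_0,C_0>0$ such that*
$$\kappa_k\theta^2+C_0\theta^3\ln(1/\theta)$$
*is $(\theta,k)$-admissible for all $0<\theta\le\theta_0$ and all $k\in\{2,3,\dots,\infty\}$.*

*Proof.* We start with the choice of $\varepsilon$. For $\theta\le\frac14$ and $s>0$, put
$$w(s):=\frac{72}{\theta^3\min\{s,1\}},\qquad h(s):=e^{-s}\bigl(w(s)^\theta-1\bigr),\qquad\lambda:=\int_0^\infty(1+s)h(s)\,\mathrm ds .$$
The function $h$ is non-negative and non-increasing. From $w^\theta-1\le\theta w^\theta\ln w$ and $w(s)^\theta=O(\min\{s,1\}^{-1/2})$, we get $\lambda=O(\theta\ln(1/\theta))$. Choose $\theta_0\le\frac14$ such that $\lambda\le\frac12$ for all $\theta\le\theta_0$. Set
$$\varepsilon:=\frac\theta{1-\lambda}\in[\theta,2\theta].$$

We use the weights of Lemma 3.3. Let $\sigma(z):=1/(1+e^{-z})$. Since $\sigma(t_j)=1/v_j$ and $\sigma(t_{i-1})=1-1/u_i$,
$$u_iv_j\bigl(\sigma(t_j)-\sigma(t_{i-1})\bigr)=1-(u_i-1)(v_j-1)=1-e^{-s_{ij}}.\tag{3.3}$$
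So a threshold with distribution function $\sigma$ provides a factorization up to the defect $e^{-s_{ij}}$. This defect is itself of product form, and we make it up with the arcsine density.

Let $\Omega$ be the disjoint union of $\Omega_1=\mathbb R$ and $\Omega_2=(-1/\varepsilon,1/\varepsilon)$. On $\Omega_1$, define
$$\mathrm dQ=(1-\varepsilon^2)\sigma'(z)\,\mathrm dz,\qquad\varphi_i(z)=\frac{u_i}{1-\varepsilon^2}\mathbf 1_{z>t_{i-1}},\qquad\psi_j(z)=v_j\mathbf 1_{z<t_j}.$$
On $\Omega_2$, define
$$\mathrm dQ=\frac{\varepsilon^3}2\,\mathrm dz,\qquad\varphi_i(z)=\frac{2e^{t_{i-1}}}{\pi\varepsilon^3}(z-t_{i-1})_+^{-1/2},\qquad\psi_j(z)=e^{-t_j}(t_j-z)_+^{-1/2}.$$
Then $Q$ has total mass $1$, and $\varphi_i\psi_j=0$ for $i>j$. Let $i\le j$ and write $s=s_{ij}$. By (3.3) and (3.2), the integrals of $\varphi_i\psi_j$ over $\Omega_1$ and $\Omega_2$ are $1-e^{-s}$ and $e^{-s}$. Hence we have a weighted factorization.

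It remains to estimate $T$. On $\Omega_1$,
$$(u_iv_j)^{-\theta}\int_{\Omega_1}(\varphi_i\psi_j)^{1+\theta}\,\mathrm dQ=(1-e^{-s})(1-\varepsilon^2)^{-\theta}\le1-e^{-s}+2\theta\varepsilon^2 .$$
On $\Omega_2$, we use $u_iv_j\ge1$ and $\gamma(\theta)\le36^\theta$ to get
$$(u_iv_j)^{-\theta}\int_{\Omega_2}(\varphi_i\psi_j)^{1+\theta}\,\mathrm dQ\le e^{-(1+\theta)s}\Bigl(\frac2{\varepsilon^3s}\Bigr)^\theta\gamma(\theta)\le e^{-s}+h(s).$$
Together with (3.1), this gives
$$T\le1-\delta+2\theta\varepsilon^2+\mathbb E\bigl[h(\xi_1-\xi_0);\ \xi_0<\xi_1\bigr].$$

The densities of $\xi_0$ and $\xi_1$ add up to $\varepsilon$ on $(-1/\varepsilon,0)$. So $\mathbb P(\xi_0<0)+\mathbb P(\xi_1<0)=1$, and we may put
$$\rho:=\mathbb P(\xi_0>0)=\mathbb P(\xi_1<0).$$
By independence, $\rho^2\le\mathbb P(\xi_0>\xi_1)=\delta$. The event $\xi_0<0<\xi_1$ contributes at most $\varepsilon^2\int_0^\infty sh(s)\,\mathrm ds$ to the last expectation. Each of the events $\xi_0>0$ and $\xi_1<0$ contributes at most $\rho\varepsilon\int_0^\infty h(s)\,\mathrm ds$. The expectation is therefore at most
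$$\lambda(\varepsilon^2+2\rho\varepsilon)\le\lambda(2\varepsilon^2+\delta).$$

By Lemma 3.3 and $\ln T\le T-1$, the cost is at most
$$\kappa_k\theta\varepsilon+\Bigl(\frac\theta\varepsilon-1+\lambda\Bigr)\delta+2\theta e^{-1/\varepsilon}+2(\theta+\lambda)\varepsilon^2 .$$
The coefficient of $\delta$ vanishes by the choice of $\varepsilon$. What remains is $\kappa_k\theta^2+O(\theta^3\ln(1/\theta))$. ∎

We can now prove the lower bound on the size of concepts.

**Theorem 3.5.** *There is an absolute constant $C_1$ with the following property. Let $k\in\{2,3,\dots,\infty\}$, let $\dim_k(\mathbb K)\le d$, and let $J\subseteq I$ satisfy $\nu_{G\times M}(J)\ge e^{-L}$, where $L>0$. Let $R$ be the largest area of a concept $(A,B)$ such that $A\times B$ meets $J$. Then*
$$\ln(1/R)\le2\sqrt{\kappa_kdL}+C_1L\ln(2+d/L),\tag{3.4}$$
$$\ln(1/R)\le2L+C_1d\ln(2+L/d).\tag{3.5}$$

*Proof.* For (3.5), take $\theta:=1-(2+L/d)^{-1}$. Then $\theta\ge\frac12$ and $L/\theta\le L+d$. Proposition 2.3 and Lemma 3.2 give
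$$\ln(1/R)\le2L+d+2d\ln\bigl(6(2+L/d)^2\bigr).$$

For (3.4), take $\theta:=\sqrt{L/(\kappa_kd)}$, and recall that $(\ln2)^2\le\kappa_k\le\pi^2/6$. If $\theta>\theta_0$, then $d=O(L)$, and the preceding estimate gives $\ln(1/R)=O(L)$. Otherwise, Proposition 2.3 and Lemma 3.4 give
$$\ln(1/R)\le L+\frac L\theta+\kappa_kd\theta+C_0d\theta^2\ln\frac1\theta=2\sqrt{\kappa_kdL}+O\bigl(L\ln(2+d/L)\bigr).\qquad∎$$

For fixed $d$, polylogarithmic losses as in (3.5) are familiar from the dyadic decompositions of orthogonal range searching. The main point of the theorem is (3.4).

## 4. Contexts from Young Diagrams

This section shows that the leading term in (3.4) is optimal. For $k=2$, the construction reduces to the standard example of all subsets of a fixed size [1, 13]. In general, it places the rows and the columns of a Young diagram on the $d$ coordinates.

**Definition 4.1** (diagram context). Let $C$ be a finite chain with least element $\bot$ and greatest element $\top$. Consider non-empty sequences
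$$r_1\ge\dots\ge r_{n_0}>\bot,\qquad c_1\le\dots\le c_{n_1}$$
in $C$. Let $N$ be the size of the Young diagram $\{(i,j)\mid r_i>c_j\}$. For $d>n_0+n_1$, the associated *diagram context* has as objects all injections $g\colon[n_0]\to[d]$ and as attributes all injections $m\colon[n_1]\to[d]$. Its incidence relation is given by
$$(g,m)\in I\quad:\Longleftrightarrow\quad r_i\le c_j\ \text{ whenever }\ g(i)=m(j).$$

Let $x(g)\in C^d$ have the entry $r_i$ at position $g(i)$, and $\bot$ elsewhere. Let $y(m)$ have the entry $c_j$ at position $m(j)$, and $\top$ elsewhere. Then $(g,m)\in I$ if and only if $x(g)\le y(m)$. So a diagram context has $\dim_k\le d$ whenever $|C|\le k$. By symmetry, all its objects have the same number of attributes.

**Lemma 4.2.** *A diagram context has density at least $\exp\bigl(-N/(d-n_0-n_1)\bigr)$. For each of its concepts $(A,B)$, there is $z\in C^d$ with*
$$\nu_G(A)\le\prod_{i=1}^{n_0}\nu_{[d]}(\{\ell\mid z_\ell\ge r_i\}),\qquad\nu_M(B)\le\prod_{j=1}^{n_1}\nu_{[d]}(\{\ell\mid z_\ell\le c_j\}).$$

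*Proof.* Fix an attribute $m$, and let $N_i:=|\{j\mid c_j<r_i\}|$. An object $g$ is incident with $m$ if and only if each $g(i)$ avoids $\{m(1),\dots,m(N_i)\}$. These forbidden sets decrease with $i$. Choosing $g(1),g(2),\dots$ in turn, we see that the density equals
$$\prod_i\Bigl(1-\frac{N_i}{d-i+1}\Bigr)\ge\prod_i\exp\Bigl(-\frac{N_i}{d-i+1-N_i}\Bigr)\ge\exp\Bigl(-\frac N{d-n_0-n_1}\Bigr).$$

For the second claim, let $z:=\bigvee x(A)$. Every $g\in A$ satisfies $g(i)\in S_i:=\{\ell\mid z_\ell\ge r_i\}$ for all $i$. The sets $S_i$ increase with $i$, so the proportion of injections with this property is
$$\prod_i\frac{\max\{|S_i|-i+1,0\}}{d-i+1}\le\prod_i\frac{|S_i|}d .$$
Every $m\in B$ satisfies $z\le y(m)$, and the same count applies to the increasing sets $\{\ell\mid z_\ell\le c_j\}$. ∎

We now choose diagrams that fill a dilate of $V$ as well as the length of the chain permits.

**Lemma 4.3.** *For each $k\in\{2,3,\dots,\infty\}$ there are $\eta_k\in(0,\frac12]$ and $K_k>0$ with the following property. If $0<\eta\le\eta_k$ and $s\ge1/\eta$, then there are sequences as in Definition 4.1, in a finite chain with at most $k$ elements, such that*
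$$N\le\kappa_ks^2,\qquad n_0+n_1\le K_ks\ln(1/\eta).$$
*Moreover, for every $d>n_0+n_1$, all concepts of the associated diagram context have area at most*
$$\exp\bigl(-2\kappa_ks+K_ks\eta\ln(1/\eta)\bigr).$$

*Proof.* For a concept $(A,B)$ of positive area, we take $z$ from Lemma 4.2 and write $F(t):=\nu_{[d]}(\{\ell\mid z_\ell\le t\})$.

*Case $k=\infty$.* Let $\eta_\infty:=\frac12$ and $n:=n_0:=n_1:=\lfloor s\ln(1/\eta)\rfloor\ge1$. Put
$$r_i:=e^{-i/s},\qquad c_j:=1-e^{-j/s}.$$
Let $C$ consist of $0$, $1$ and these numbers for $i,j\le n$. If $r_i>c_j$, then the unit square $[i-1,i]\times[j-1,j]$ lies in $sV$. Hence $N\le\kappa_\infty s^2$.

For $t<r_i$, we have $\nu_{[d]}(\{\ell\mid z_\ell\ge r_i\})\le1-F(t)$. For $t>c_j$, we have $F(c_j)\le F(t)$. Moreover,
$$s\int_{r_{i+1}}^{r_i}\frac{\mathrm dt}t=1=s\int_{c_j}^{c_{j+1}}\frac{\mathrm dt}{1-t}.$$
Since $1/s\le\eta$, both $[r_{n+1},r_1]$ and $[c_1,c_{n+1}]$ contain $[\eta,1-\eta]$. Lemma 4.2 therefore gives
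$$\ln\frac1{\nu_G(A)\nu_M(B)}\ge s\int_\eta^{1-\eta}\frac{-(1-t)\ln(1-F(t))-t\ln F(t)}{t(1-t)}\,\mathrm dt .$$
For each $t$, the numerator is smallest when $F(t)=t$. So the right-hand side is at least
$$s\int_\eta^{1-\eta}\Bigl(\frac{-\ln(1-t)}t+\frac{-\ln t}{1-t}\Bigr)\mathrm dt=s\Bigl(\frac{\pi^2}3-O\bigl(\eta\ln(1/\eta)\bigr)\Bigr).$$

*Case $k<\infty$.* Consider the rectangles with corners
$$(a_j,b_j)=\bigl(-\ln q_j,\,-\ln(1-q_j)\bigr)\qquad(1\le j<k).$$
The area of such a rectangle tends to $0$ as $q_j$ tends to $0$ or $1$. So the area of their union extends continuously to $[0,1]^{k-1}$, where it attains the maximum $\kappa_k$. At a maximum no rectangle is degenerate or repeated, since it could otherwise be replaced by one that adds area. We may thus assume $0<q_1<\dots<q_{k-1}<1$.

Put $\alpha_j:=a_j-a_{j+1}>0$ and $\beta_j:=b_j-b_{j-1}>0$, where $a_k=b_0=0$. Then
$$\kappa_k=\sum_j\alpha_jb_j=\sum_j\beta_ja_j .$$
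The derivative of the area with respect to $q_j$ vanishes, which means $\alpha_j/(1-q_j)=\beta_j/q_j$. Hence $q_j$ maximizes $(1-q)^{\alpha_j}q^{\beta_j}$ on $[0,1]$, and the maximum is $\exp(-\alpha_jb_j-\beta_ja_j)$.

Let $\eta_k$ be the least of $\frac12$ and all the $\alpha_j$ and $\beta_j$. In the chain $C=[k]$, take $\lfloor s\alpha_j\rfloor\ge1$ of the $r_i$ equal to $j+1$ and $\lfloor s\beta_j\rfloor\ge1$ of the $c_i$ equal to $j$, for $1\le j<k$. Then $n_0+n_1=O_k(s)$ and
$$N\le s^2\sum_{i\le j}\beta_i\alpha_j=\kappa_ks^2 .$$
Put $s':=s-1/\eta_k\ge0$, so that $\lfloor s\alpha_j\rfloor\ge s'\alpha_j$ and $\lfloor s\beta_j\rfloor\ge s'\beta_j$. By Lemma 4.2,
$$\nu_G(A)\nu_M(B)\le\prod_j\bigl((1-F(j))^{\alpha_j}F(j)^{\beta_j}\bigr)^{s'}\le e^{-2\kappa_ks'}.$$
This suffices, because $s\eta\ln(1/\eta)\ge\ln2$. ∎

**Proposition 4.4.** *For each $k\in\{2,3,\dots,\infty\}$ there is $K_k'\ge2$ with the following property. If $L\ge\ln2$ and $d\ge K_k'L$, then some diagram context with $\dim_k\le d$ has density at least $e^{-L}$, while all its concepts have area at most*
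$$\exp\bigl(-2\sqrt{\kappa_kdL}+K_k'L\ln(d/L)\bigr).$$

*Proof.* Put
$$s_0:=\sqrt{dL/\kappa_k},\qquad\eta:=4\sqrt{L/d},\qquad\tau:=\frac{K_ks_0\ln(1/\eta)}d,\qquad s:=(1-\tau)s_0 .$$
We have $\tau=O_k(\eta\ln(1/\eta))$. So $\eta\le\eta_k$ and $\tau\le\frac12$ once $d/L$ is large enough. Then $s\eta\ge2L/\sqrt{\kappa_k}\ge1$, and Lemma 4.3 applies.

Its sequences satisfy $n_0+n_1\le\tau d$. Therefore
$$\frac N{d-n_0-n_1}\le\frac{\kappa_ks^2}{(1-\tau)d}\le L,$$
and Lemma 4.2 gives the density bound. Finally, $s_0\eta=O(L)$, so
$$2\kappa_ks-K_ks\eta\ln(1/\eta)\ge2\kappa_ks_0-O_k\bigl(s_0\eta\ln(1/\eta)\bigr)\ge2\sqrt{\kappa_kdL}-O_k\bigl(L\ln(d/L)\bigr).\qquad∎$$

## 5. Maximal Intrinsic Dimension

The two preceding sections match, and Lemma 1.3 transfers them to the intrinsic dimension.

**Definition 5.1.** For $d\ge2$, $p\in(0,\frac12]$ and $k\in\{2,3,\dots,\infty\}$, let $\partial_k^{\max}(d,p)$ be the supremum of $\partial_\Delta(\mathbb K)$ over all finite contexts with $\dim_k(\mathbb K)\le d$ and light density at least $p$. We write $\partial^{\max}:=\partial^{\max}_\infty$.

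This class of contexts is never empty, since it contains the context with one object, two attributes and one incidence.

**Theorem 5.2.** *Let $d\ge2$, $p\in(0,\frac12]$ and $L=\ln(1/p)$. Then*

1. $\ln\partial^{\max}(d,p)=2\pi\sqrt{2dL/3}+O\bigl(L\ln(2+d/L)\bigr)$,
2. $\ln\partial^{\max}(d,p)=4L+O\bigl(d\ln(2+L/d)\bigr)$,
3. $\ln\partial_k^{\max}(d,p)=4\sqrt{\kappa_kdL}+O_k\bigl(L\ln(2+d/L)\bigr)$ *for every finite $k\ge2$.*

*In each case, the lower bound is attained by contexts all of whose objects are light.*

*Proof.* Since $4\sqrt{\kappa_\infty}=2\pi\sqrt{2/3}$, statement (1) is statement (3) with $k=\infty$. We treat them together.

For the upper bounds, apply Theorem 3.5 to the set $J$ of incidences of light objects. If $A\times B$ meets $J$, then $A$ contains a light object, so $\nu_M(B)\le\frac12$. Lemma 1.3(1) gives $\ln\partial_\Delta(\mathbb K)\le2\ln(1/R)$, and (3.4) and (3.5) yield the claims.

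For the lower bound in (2), take the nominal scale with $n=\lfloor1/p\rfloor\ge2$ elements. Its objects are light, and its density is $1/n\ge p$. The maps $x(i)=y(i)=(i,n+1-i)$ show that its order dimension is at most $2$. Definition 1.1 gives $\Delta=n^{-2}$, so
$$\ln\partial_\Delta=4\ln n\ge4L-4\ln2 .$$

It remains to prove the lower bound in (3), for $2\le k\le\infty$. If $d<K_k'L$, then the main term is $O_k(L)$, and the claim follows from $\partial_\Delta\ge1$. Otherwise, take the context of Proposition 4.4. All its objects have the same number $\ell$ of attributes.

If $\ell>|M|/2$, add attributes belonging to no object until $|M|=2\ell$. They are represented by the vector $(\bot,\dots,\bot)$, so $\dim_k\le d$ still holds. The largest area of a concept does not increase. In either case, all objects are now light and the density is at least $p$.

All concepts have area at most $e^{-E}$, where
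$$E:=\max\bigl\{0,\ 2\sqrt{\kappa_kdL}-K_k'L\ln(d/L)\bigr\}.$$
Lemma 1.3(2) gives $\ln\partial_\Delta\ge2E-2\ln(1+E)$. Since $E\le3L\sqrt{d/L}$ and $L\ge\ln2$, we have $\ln(1+E)=O(L\ln(2+d/L))$. This completes the proof. ∎

Let $\operatorname{part}(n)$ denote the number of partitions of the integer $n$.

**Corollary 5.3.** *Uniformly in $d\ge2$ and $p=e^{-L}\le\frac12$,*
$$\ln\partial^{\max}(d,p)\in\Theta\bigl(\sqrt{dL}+L\bigr).$$
*For fixed $p$,*
$$\partial^{\max}(d,p)=\operatorname{part}(\lfloor dL\rfloor)^2\cdot d^{O_p(1)}.$$

*Proof.* As $L\ln(2+d/L)=O(L+\sqrt{dL})$, Theorem 5.2(1) gives the upper bound in the first claim. It also gives the lower bound when $d/L$ exceeds a large constant. In the remaining range, the nominal scale gives $\ln\partial^{\max}\ge4\ln\lfloor1/p\rfloor\ge2L$, which suffices.

The second claim follows from Theorem 5.2(1) and the Hardy–Ramanujan formula [7],
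$$\operatorname{part}(n)\sim\frac{\exp(\pi\sqrt{2n/3})}{4\sqrt3\,n}.\qquad∎$$

## 6. Applications

We record one consequence for the axiomatic theory of [6] and one for extremal combinatorics.

### 6.1. Lévy Families of Formal Contexts

By [6, Definition 5.1], every dimension function $\partial$ tends to infinity exactly along Lévy families. Along such a family it agrees with $\partial_\Delta$ up to bounded factors. The constant found above is therefore shared by all dimension functions.

**Corollary 6.1.** *Let $\partial$ be a dimension function and let $p\in(0,\frac12]$. Let $(\mathbb K_n)$ be finite contexts of light density at least $p$ such that $(\mathscr D(\mathbb K_n))$ is a Lévy family. Then*
$$\liminf_{n\to\infty}\frac{\dim_\infty(\mathbb K_n)}{\bigl(\ln\partial(\mathscr D(\mathbb K_n))\bigr)^2}\ge\frac3{8\pi^2\ln(1/p)},$$
*and equality holds for some such sequence.*

*Proof.* We have $\partial_\Delta(\mathbb K_n)\to\infty$ and $\ln\partial(\mathscr D(\mathbb K_n))=\ln\partial_\Delta(\mathbb K_n)+O(1)$, with a constant depending on the sequence and on $\partial$. Since $\partial^{\max}(d,p)$ is finite for each $d$, the order dimensions tend to infinity. The upper bound in Theorem 5.2(1) now gives the inequality. The contexts attaining the lower bound there, for $d\to\infty$, form a Lévy family and give equality. ∎

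### 6.2. Dominance and Disjointness

**Corollary 6.2.** *Let $X,Y\subseteq\mathbb R^d$ be finite and non-empty. Suppose that $x\le y$ for a proportion at least $e^{-L}$ of the pairs in $X\times Y$, where $L>0$. Then some $z\in\mathbb R^d$ satisfies*
$$\nu_X(\{x\mid x\le z\})\,\nu_Y(\{y\mid y\ge z\})\ge\exp\Bigl(-\pi\sqrt{2/3}\,\sqrt{dL}-C_1L\ln(2+d/L)\Bigr).$$
*If $X,Y\subseteq\{0,1\}^d$, then $\pi\sqrt{2/3}$ may be replaced by $2\ln2$. For every fixed $L\ge\ln2$ and $d\to\infty$, neither constant can be lowered.*

*Proof.* Apply Theorem 3.5 to the context $(X,Y,\le)$ with $J=I$, and take $z=\bigvee A$.

For optimality, take the images of the maps $x$ and $y$ for the contexts of Proposition 4.4, with $k=\infty$ and $k=2$ respectively. By symmetry, each of these maps has fibres of equal size. So densities and areas are unchanged. ∎

Two subsets of $[d]$ are disjoint exactly when the indicator vector of one lies below that of the complement of the other. For fixed density $p\le\frac12$, the bound $2^{-O(\sqrt{d\log(1/p)})}$ of [8, Theorem 1.10] therefore has the sharp form
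$$4^{-(1+o(1))\sqrt{d\ln(1/p)}}.$$

## 7. Conclusion

Order dimension and light density together bound the intrinsic dimension of a finite formal context. The logarithm of the best bound has order $\sqrt{dL}+L$ throughout. On this logarithmic scale, the nominal scale is asymptotically extremal when $L/d\to\infty$, and contexts modelled on the limit shape of partitions are asymptotically extremal when $L/d\to0$.

Two questions remain open. When $L$ and $d$ are comparable, our estimates determine $\ln\partial^{\max}(d,p)$ only up to a constant factor. For fixed $p$, they leave the power of $d$ in Corollary 5.3 undetermined.
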